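\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\J}{\mathcal J}
\newcommand{\W}{\mathcal W}
\newcommand{\D}{\mathcal D}
\newcommand{\Res}{\mathcal R}
\newcommand{\wh}{\widehat}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\begin{document}
\title[The exact class of weights]{Half-line Kawahara equation with overdetermination condition: The exact class of weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Kawahara equation on the right half-line, with an internal control $f_0(t)g(t,x)$ and a prescribed output $\int u\omega\,dx$. For $L^2$ initial data and a nondegenerate profile $g$, a unique control $f_0\in L^p$, $2\le p\le\infty$, is known to exist for small data or short times, provided $\omega\in H^5$ and $\omega(0)=\omega'(0)=\omega''(0)=0$. For each such $p$ we determine all weights $\omega\in L^2$ for which this remains true. For $p=2$ the condition is
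\[
\sup_{\xi\ge1}\ \xi^{10}\int_\xi^{\xi+\xi^{-4}}|\wh\omega|^2<\infty .
\]
For any weight outside the class and Baire generic data, no $L^p$ control produces an output in $W^{1,p}$. The displayed condition is also the exact condition for uniqueness. Whenever it fails, we construct a time-dependent nondegenerate profile and a nonzero continuous control whose output, starting from rest, vanishes identically. This happens for the average over an interval, and for a smooth weight which vanishes near the boundary and lies in $H^s$ for every $s<5$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model under consideration}
The Kawahara equation describes long capillary-gravity waves near the critical Bond number. For fixed $\alpha,\beta\in\R$ we consider the real-valued problem
\begin{equation}\label{ibvp}
\begin{cases}
u_t+\alpha u_x+\beta u_{xxx}-u_{xxxxx}+uu_x=f(t,x)&\text{in }[0,T]\times\R^+,\\
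u(t,0)=\mu(t),\quad u_x(t,0)=\nu(t)&\text{on }[0,T],\\
u(0,x)=u_0(x)&\text{in }\R^+.
\end{cases}
\end{equation}
Throughout, $p\in[2,\infty]$ and the data $d=(u_0,\mu,\nu)$ belong to
\[
\D_p=L^2(\R^+)\times(H^{2/5}\cap L^p)(0,T)\times(H^{1/5}\cap L^p)(0,T).
\]
Solutions are understood in the uniqueness class described in Section \ref{s2}. We write $(\phi,\psi)=\int_{\R^+}\phi\psi\,dx$, and $\|\cdot\|$ is the norm of $L^2(\R^+)$.

\subsection{Framework of the problems}
Fix a weight $\omega\in L^2(\R^+)$ and a profile $g\in C([0,T];L^2(\R^+))$ which is nondegenerate, that is,
\begin{equation}\label{nondeg}
|(g(t),\omega)|\ge g_0>0,\qquad t\in[0,T].
\end{equation}
One looks for a control $f_0$ such that the solution of \eqref{ibvp} with $f=f_0(t)g(t,x)$ obeys the \emph{integral overdetermination condition}
\begin{equation}\label{over}
Qu(t):=(u(t),\omega)=\varphi(t).
\end{equation}
Capistrano-Filho, de Sousa and Gallego \cite[Theorem 1.1]{CSG} found a unique $f_0\in L^p(0,T)$ for all small compatible $d\in\D_p$ and $\varphi\in W^{1,p}(0,T)$, under the assumption that $\omega$ belongs to
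\[
\J=\{\omega\in H^5(\R^+):\ \omega(0)=\omega'(0)=\omega''(0)=0\}.
\]
They also obtained a control for large data on a short interval. The conditions \eqref{nondeg} and \eqref{over} make sense for every $\omega\in L^2$, whereas $\J$ excludes even the average over an interval. This leads to two questions.

\medskip
\noindent\textbf{Problem $\mathcal A$:} For which weights does a control in $L^p$ exist for all small data?

\medskip
\noindent\textbf{Problem $\mathcal B$:} For which weights does \eqref{nondeg} guarantee that the control is unique?

\subsection{Main results}
Extend $\omega$ by zero and put $\wh\omega(\xi)=\int e^{-ix\xi}\omega\,dx$. With $P(\xi)=\xi^5+\beta\xi^3-\alpha\xi$, let
\[
\Omega_n=\{\xi:\ n\le P(\xi)<n+1\},\qquad a_n=\|P\wh\omega\|_{L^2(\Omega_n)},\qquad n\in\mathbb Z .
\]
We say that $\omega\in\W_p$ if $(a_n)$ is a Fourier multiplier from $L^2$ to $L^p$ on the circle:
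\begin{equation}\label{mult}
\Big\|\sum_n a_nb_ne^{int}\Big\|_{L^p(0,2\pi)}\le C\|b\|_{\ell^2}\quad\text{for all finitely supported }b .
\end{equation}
Finally, set $\J_p=\J+\W_p$. These spaces decrease as $p$ increases. Our first result solves Problem $\mathcal A$.

\begin{theorem}\label{main1}
Let $T>0$, $p\in[2,\infty]$ and $\omega\in L^2(\R^+)$.
\begin{itemize}
\item[(a)] Let $\omega\in\J_p$ and let $g\in C([0,T];L^2(\R^+))$ satisfy \eqref{nondeg}. There is $\gamma>0$ with the following property. If $d\in\D_p$, $\varphi\in W^{1,p}(0,T)$, $\varphi(0)=(u_0,\omega)$, $0<\delta\le T$ and
\[
\delta^{7/10}c_1\le\gamma,\qquad c_1:=\|d\|_{\D_2}+\|\varphi'\|_{L^2(0,T)},
\]
then there are $f_0\in L^p(0,\delta)$ and a solution $u$ of \eqref{ibvp} with $f=f_0g$ satisfying \eqref{over} on $[0,\delta]$. For data of any size there is at most one such pair with $f_0\in L^2(0,\delta)$.
\item[(b)] Let $\omega\notin\J_p$. For every $d$ outside a meager subset of $\D_p$, there are no $\delta\in(0,T]$ and $f\in L^p(0,\delta;L^2(\R^+))$ for which \eqref{ibvp} has a solution on $[0,\delta]$ with $Qu\in W^{1,p}(0,\delta)$.
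\end{itemize}
\end{theorem}

Thus, outside $\J_p$, there are arbitrarily small data from which no target in $W^{1,p}$ can be followed, even if the source need not have the form $f_0g$. The second result, together with Theorem \ref{main1}(a), solves Problem $\mathcal B$: the answer is exactly $\J_2$.

\begin{theorem}\label{main2}
Let $\omega\in L^2(\R^+)\setminus\J_2$ and $T,\varepsilon>0$, and let $G\in L^2(\R^+)$ satisfy $(G,\omega)=1$. There are $g\in C([0,T];L^2(\R^+))$ and $f_0\in C([0,T])$ with
\[
(g(t),\omega)=1,\qquad \|g(t)-G\|+|f_0(t)|\le\varepsilon,\qquad t\in[0,T],
\]
such that $f_0$ does not vanish identically on any interval $(0,t)$, and \eqref{ibvp} with $d=0$ and $f=f_0g$ has a solution on $[0,T]$ with $Qu\equiv0$.
\end{theorem}

The zero control gives the same output, so uniqueness fails in every $L^p$. The next statement shows how far the hypothesis $\omega\in\J$ can be weakened in familiar terms.

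\begin{corollary}\label{cor}
We have $\J_\infty=\J$, and $\omega\in\J_2$ if and only if
\begin{equation}\label{J2}
\sup_{\xi\ge1}\ \xi^{10}\int_\xi^{\xi+\xi^{-4}}|\wh\omega(\xi')|^2d\xi'<\infty .
\end{equation}
Moreover:
\begin{itemize}
\item[(i)] A weight $\omega\in H^5(\R^+)$ lies in $\J_2$ if and only if $\omega(0)=\omega'(0)=0$. For $p>2$ it lies in $\J_p$ if and only if also $\omega''(0)=0$.
\item[(ii)] A compactly supported, piecewise polynomial weight lies in $\J_2$ if and only if its extension by zero is $C^1$.
\item[(iii)] There is a smooth weight, vanishing near $0$ and lying in $H^s$ for all $s<5$, which is not in $\J_2$.
\item[(iv)] Let $p<\infty$. Every compactly supported weight whose extension by zero is in $H^{5-4/p}(\R)$ lies in $\J_p$. There is a weight supported in $[1,2]$ and lying in $H^s$ for all $s<5-4/p$ which is not in $\J_p$.
\end{itemize}
\end{corollary}

\subsection{Historical background}
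Integral overdetermination is classical in inverse problems; see \cite{POV}. Faminskii applied it to the KdV equation on bounded and unbounded intervals \cite{Fa1,Fa2}. The Kawahara equation was treated on an interval in \cite{CS} and on unbounded domains in \cite{CSG}, the latter using the well-posedness theory of Cavalcante and Kwak \cite{CK}. Balashov and Faminskii have since treated odd-order systems and general nonlinearities on an interval \cite{BF1,BF2}.

In these works on dispersive equations the weight belongs to the domain of the adjoint generator; see in particular \cite[(1.12)]{BF1} and \cite[(1.11)]{BF2}. We know of no earlier necessary condition on the regularity of the weight, and of no counterexample to uniqueness under \eqref{nondeg}, for these equations.

Several of our tools are borrowed. The linear condition below is a form of admissibility of an observation operator, in the sense of Weiss \cite{We}. The passage from a resolvent bound to an estimate in time follows Burq and Zworski \cite{BZ}. The dyadic argument in Lemma \ref{duh} is that of Young integration \cite{Yo}. Producing non-uniqueness by a relay of modes goes back to Pli\'s \cite{Pl}, and confining an error to selected times by gluing exact solutions is an idea of Isett \cite{Is}.

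\subsection{Heuristic and outline of the article}
A wave of frequency $\xi$ travels a distance of order $\xi^4$ in unit time. The output therefore resolves $\wh\omega$ on intervals of length $\xi^{-4}$, and differentiating it in time costs a factor $\xi^5$. This explains \eqref{J2}.

If \eqref{J2} fails, there are nearly free waves that can be hidden from the output only by a control much larger than the wave. A tiny change of profile, multiplied by this control, is then enough to create another such wave. We chain infinitely many of them, starting from rest. The difficulty is that the control changes sign, and at its zeros the nonlinear equation must hold with no force at all.

Section \ref{s2} contains the local theory and Section \ref{s3} the key lemmas. The main results are proved in Section \ref{s4}, and Section \ref{s5} discusses their scope.

\section{Preliminaries}\label{s2}

\subsection{Weak solutions and Fourier restriction spaces}
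Let $L=\alpha\partial_x+\beta\partial_x^3-\partial_x^5$, and let $A=-L$ with domain $D(A)=\{\phi\in H^5(\R^+):\phi(0)=\phi'(0)=0\}$. This operator is closed, and its adjoint is $L$ with domain $\J$. Integration by parts gives $(A\phi,\phi)=-\frac12\phi''(0)^2$ on $D(A)$ and $(L\psi,\psi)=0$ on $\J$. Hence $A$ generates a contraction semigroup $W(t)$ whose adjoint is isometric:
\begin{equation}\label{coiso}
W(t)W(t)^*=\mathrm{Id}.
\end{equation}

Let $I$ be a compact interval and $f=f_1+\partial_xf_2$, with $f_1\in L^1(I;L^2)$ and $f_2\in L^1(I;L^1)$. A \emph{weak solution} of $u_t+Lu=f$ with data $d$ is a function $u\in C(I;L^2)$ which equals $u_0$ at the left endpoint and satisfies
\begin{equation}\label{weak}
\frac d{dt}(u,\psi)=(u,L\psi)+\psi'''(0)\nu-\psi''''(0)\mu+(f_1,\psi)-(f_2,\psi'),\qquad\psi\in\J .
\end{equation}
When $\mu=\nu=f_2=0$, Ball's theorem \cite{Ba} says that the only such function is given by Duhamel's formula for $W$. Weak solutions are therefore unique in general. We denote them by $S(d,f)$ and put
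\[
B(u,v)=B_I(u,v)=S\big(0,-\tfrac12\partial_x(uv)\big).
\]

Let $\delta=|I|$, let $\widetilde w$ be the space-time Fourier transform, and let $\langle y\rangle=(1+y^2)^{1/2}$. Define
\[
\|w\|_{X_\delta}=\delta^{-1/2}\big\|\langle\delta(\tau-P(\xi))\rangle^{3/5}\widetilde w\big\|_{L^2(\R^2)},\qquad
\|z\|_{Y(I)}=\|z\|_{L^2(\R^+;C(I))}+\|z_x\|_{L^{10/3}(I;L^\infty)} .
\]
Our solution space is $Z(I)=X_\delta|_{I\times\R^+}+Y(I)$, with the norm of a sum of Banach spaces.

\subsection{Well-posedness}
We need the local theory for all $\alpha,\beta$ and with the power of $\delta$ dictated by scaling. We include a proof, based on the methods of \cite{KPV,BSZ}.

\begin{proposition}\label{wp}
Let $J\subset I$ be compact intervals and $\delta=|I|\le T$. The weak solutions below exist and, with $C=C(\alpha,\beta,T)$,
\begin{align}
\|u\|_{C(I;L^2)}+\delta^{-1/5}\|u_x\|_{L^\infty_xL^2_t}+\|u\|_{Z(J)}&\le C\|u\|_{Z(I)},\label{emb}\\
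\|S(d,f)\|_{Z(I)}&\le C\big(\|d\|_{\D_2}+\delta^{1/2}\|f\|_{L^2(I;L^2)}\big),\label{lin}\\
\|B(u,v)\|_{Z(I)}&\le C\delta^{7/10}\|u\|_{Z(I)}\|v\|_{Z(I)}.\label{bil}
\end{align}
\end{proposition}

\begin{proof}
Passing to the variables $(t/\delta,x/\delta^{1/5})$ replaces $(\alpha,\beta)$ by $(\delta^{4/5}\alpha,\delta^{2/5}\beta)$, which stay in a bounded set. It multiplies the norms of $Z$ and $L^2(\R^+)$ by $\delta^{-1/10}$. Since $\dot H^{2/5}\subset L^{10}$ and $\dot H^{1/5}\subset L^{10/3}$, it multiplies the norms of the boundary data by at most $C\delta^{-1/10}$. So we may take $I=[0,1]$.

\smallskip\noindent\textbf{Step 1.} \emph{The line.} We use two standard facts \cite[Section 2.6]{Tao}. First, $X_1\subset C(\R;L^2)$. Second, the solution of $w_t+Lw=F$ on the line agrees on $I$ with a function whose $X_1$ norm is at most $C(\|w(0)\|_{L^2}+\|\langle\tau-P\rangle^{-2/5}\widetilde F\|_{L^2})$.

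For $j=0,1$ we have $\int\xi^{2j}\langle\tau-P(\xi)\rangle^{-6/5}d\xi\le C\langle\tau\rangle^{-(4-2j)/5}$. By the Cauchy--Schwarz inequality and density,
\begin{equation}\label{trace}
\|\partial_x^jw\|_{C_b(\R_x;H^{(2-j)/5}(\R_t))}\le C\|w\|_{X_1}.
\end{equation}
A smooth time cutoff $\chi$ at scale $\ell\le1$ satisfies $\ell^{-1/2}\|\chi a\|_{L^2}+\ell^{1/10}\|\chi a\|_{H^{3/5}}\le C\|a\|_{H^{3/5}}$, so $\|\chi w\|_{X_\ell}\le C\|w\|_{X_1}$. The corresponding bounds for $Y$ are immediate, and \eqref{emb} follows.

\smallskip\noindent\textbf{Step 2.} \emph{Boundary potentials.} Fix a large $\sigma$. For $\operatorname{Re}\lambda\ge\sigma$ the equation $r^5-\beta r^3-\alpha r=\lambda$ has two holomorphic roots $r_\pm=\lambda^{1/5}(e^{\pm4\pi i/5}+o(1))$. For $j=0,1$, let $e_j(\lambda)$ be the combination of $e^{r_\pm x}$ with $\partial_x^ke_j|_{x=0}=\delta_{jk}$, $k=0,1$. Then
\begin{equation}\label{ej}
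-Le_j=\lambda e_j,\qquad|\partial_x^ke_j|\le C_k|\lambda|^{(k-j)/5}e^{-c|\lambda|^{1/5}x}\quad(k\ge0).
\end{equation}
For $\mu_j\in C_c^\infty(0,\infty)$, with Laplace transform $\mathcal L\mu_j$, put
\begin{equation}\label{Kj}
K_j\mu_j(t)=\frac1{2\pi}\int_\R e^{\lambda t}e_j(\lambda)\,\mathcal L\mu_j(\lambda)\,d\tau,\qquad\lambda=\sigma+i\tau .
\end{equation}
This vanishes for $t\le0$, so $K_0\mu+K_1\nu=S((0,\mu,\nu),0)$. Since $(2-j)/5<1/2$, the space $C_c^\infty(0,1)$ is dense in $H^{(2-j)/5}(0,1)$ and extension by zero is bounded. Substituting $\tau=\pm\rho^5$ gives
\[
\sup_{t\in I}|K_j\mu_j(t,x)|\le C\sum_\pm\int_0^\infty e^{-c\rho x}\rho^{4-j}|\mathcal L\mu_j(\sigma\pm i\rho^5)|\,d\rho .
\]
The Laplace transform is bounded on $L^2(\R^+)$, so the $L^2_x$ norm of the right side is at most $C\|\mu_j\|_{H^{(2-j)/5}}$. Plancherel's theorem and \eqref{ej} give the same bound for $K_j\mu_j$ in $L^2(I;H^{5/2})$. As $\|\phi'\|_\infty\le C\|\phi\|^{2/5}\|\phi\|_{H^{5/2}}^{3/5}$, the map $K_j:H^{(2-j)/5}(I)\to Y(I)$ is bounded.

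The restriction to $x>0$ of a solution $w\in X_1$ on the line satisfies \eqref{weak} with its own traces as boundary data. To see this, test against mollifications of the zero extension of $\psi$ and use \eqref{trace}. Correcting these traces with $K_0$ and $K_1$ proves \eqref{lin}.

\smallskip\noindent\textbf{Step 3.} \emph{The bilinear term.} Write $u=w_1+z_1$ and $v=w_2+z_2$, with $w_i\in X_1$ and $z_i\in Y(I)$. Each term of $\partial_x(uv)$ containing some $z_i$ is a product of type $L^2_tL^\infty_x\cdot L^\infty_tL^2_x$ or $L^\infty_xL^2_t\cdot L^2_xL^\infty_t$. It therefore lies in $L^2(I;L^2)$. By Steps 1 and 2, it remains to bound $\langle\tau-P\rangle^{-2/5}\xi\,\widetilde{w_1w_2}$ in $L^2$. By Cauchy--Schwarz, it suffices to bound
\[
\frac{\xi^2}{\langle\tau-P(\xi)\rangle^{4/5}}\int_\R\frac{dy}{\langle\tau-H(y)\rangle^{6/5}}
\]
uniformly in $(\tau,\xi)$, where
\[
H(y)=P(\tfrac\xi2+y)+P(\tfrac\xi2-y)=2P(\tfrac\xi2)+(\tfrac52\xi^3+3\beta\xi)y^2+5\xi y^4 .
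\]
The set $\{|\tau-H|\le R\}$ has measure at most $C(R/|\xi|)^{1/4}$, which settles bounded $\xi$. Let $|\xi|$ be large. On $|y|\ge|\xi|/4$ we have $|H'|\ge c\xi^4$, and the contribution is $O(\xi^{-2})$. On $|y|\le|\xi|/4$ we have $|P(\xi)-H(y)|\ge c|\xi|^5$, and the contribution is $O(|\xi|^{3}|\xi|^{-4})$.
\end{proof}

A \emph{solution} of \eqref{ibvp} on $I$ is a function $u\in Z(I)$ with $u=S(d,f)+B(u,u)$. By Proposition \ref{wp}, solutions are unique, and they exist for short times or small data as limits of the Picard iterates.

\section{Key lemmas}\label{s3}

For $\omega\in L^2(\R^+)$ define
\[
N_{p,\delta}(\omega)=\sup_{\|\phi\|\le1}\Big\|\frac d{dt}(W(t)\phi,\omega)\Big\|_{L^p(0,\delta)}\in[0,\infty].
\]
By the semigroup property, its finiteness does not depend on $\delta$. Put
\[
m(h)=\sup_{0\le s\le h}\|W(s)^*\omega-\omega\|,\qquad\omega_h=\frac1h\int_0^hW(s)^*\omega\,ds\in\J .
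\]
Then $L\omega_h=(W(h)^*\omega-\omega)/h$, so
\begin{equation}\label{reg}
\|\omega-\omega_h\|\le m(h),\qquad\|L\omega_h\|\le m(h)/h .
\end{equation}

\begin{lemma}\label{regl}
For $0<h\le1$ we have
\[
N_{p,\delta}(\omega_h)\le N_{p,\delta}(\omega)\le\liminf_{h'\to0}N_{p,\delta}(\omega_{h'}),\qquad m(h)\le N_{p,1}(\omega)h^{1-1/p}.
\]
If $m(h)=O(h^{1/2})$, then $\sup_{h\le1}\|\omega_h'\|_\infty<\infty$.
\end{lemma}

\begin{proof}
The first inequality follows by moving the average onto $\phi$, the second by weak-$*$ compactness in $L^p$, and the third by H\"older's inequality. For the last assertion, apply
\[
\|\psi'\|_\infty\le C\|\psi\|^{7/10}(\|\psi\|+\|L\psi\|)^{3/10}
\]
to $\psi=\omega_h-\omega_{2h}$. By \eqref{reg} we get $\|\psi'\|_\infty\le Ch^{1/5}$, which can be summed over dyadic scales.
\end{proof}

The next lemma transfers bounds on free outputs to the source and to the nonlinearity.

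\begin{lemma}\label{duh}
Let $I=[0,\delta]$, $\delta\le T$, $f\in L^2(I;L^2)$ and $u,v\in Z=Z(I)$. Put $y=S(0,f)+B(u,v)$. For every $\psi\in\J$,
\begin{equation}\label{duh1}
\|(y,L\psi)\|_{L^p(I)}\le N_{p,\delta}(\psi)\big(\|f\|_{L^1(I;L^2)}+C\delta^{7/10}\|u\|_Z\|v\|_Z\big).
\end{equation}
If $N_{p,T}(\omega)<\infty$, then, with $C$ depending also on $\omega$,
\begin{equation}\label{duh2}
\|(Qy)'-(f,\omega)\|_{L^p(I)}\le C\big(\|f\|_{L^1(I;L^2)}+\delta^{1/p}\|u\|_Z\|v\|_Z\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\frac d{dt}(W(t)\phi,\psi)=(W(t)\phi,L\psi)$, the term $S(0,f)$ is handled by Duhamel's formula and Minkowski's inequality.

Let $B=B(u,v)$. Divide $I$ into $2^n$ equal intervals, and on the one starting at $t'$ set $B^n(t)=W(t-t')B(t')$. Then $B^0=0$, and $B^n\to B$ uniformly in $L^2$. On such an interval, with midpoint $t''$, the difference $B^{n+1}-B^n$ vanishes before $t''$. After $t''$ it is the free evolution of
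\[
B(t'')-W(t''-t')B(t')=B_{[t',t'']}(u,v)(t'').
\]
By \eqref{emb} and \eqref{bil},
\[
\|(B^{n+1}-B^n,L\psi)\|_{L^p(I)}\le CN_{p,\delta}(\psi)\,2^{n/p}(2^{-n}\delta)^{7/10}\|u\|_Z\|v\|_Z .
\]
This is summable because $1/p\le1/2<7/10$, and \eqref{duh1} follows.

By \eqref{weak}, $\frac d{dt}(y,\omega_h)-(f,\omega_h)=(y,L\omega_h)+\frac12(uv,\omega_h')$. We bound the right side by \eqref{duh1} and Lemma \ref{regl}, and let $h\to0$ to obtain \eqref{duh2}.
\end{proof}

Let $U(t)$ be the free group on the line, with symbol $e^{itP(\xi)}$.

\begin{lemma}\label{line}
For any $\delta>0$, we have $\omega\in\W_p$ if and only if $\phi\mapsto QU(\cdot)\phi$ is bounded from $L^2(\R)$ to $W^{1,p}(0,\delta)$. If $\omega\in\W_p$ and $p<\infty$, then the zero extension of $\omega$ is $C^1$ and, for all $n_0\in\mathbb Z$, $M\ge1$ and $h>0$,
\begin{equation}\label{knapp}
\sum_{n_0\le n<n_0+M}a_n^2\le CM^{2/p},\qquad\|\omega\|_{L^2(0,h)}\le Ch^{5-5/p}.
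\end{equation}
\end{lemma}

\begin{proof}
By the group property the value of $\delta$ is irrelevant, and we may allow complex $\phi$. If $\wh\phi$ has compact support, then $(QU\phi)'$ is a constant multiple of
\[
\int e^{itP}P\wh\phi\,\overline{\wh\omega}\,d\xi=\sum_{k\ge0}\frac{(it)^k}{k!}\sum_ne^{int}\int_{\Omega_n}(P-n)^kP\wh\phi\,\overline{\wh\omega}\,d\xi .
\]
The last integral has modulus at most $a_n\|\wh\phi\|_{L^2(\Omega_n)}$, so \eqref{mult} implies boundedness. Conversely, let $\wh\phi_k=b_na_n^{-1}(P-n)^kP\wh\omega$ on $\Omega_n$, and $\wh\phi_k=0$ there if $a_n=0$. Then $\|\wh\phi_k\|_{L^2}\le\|b\|_{\ell^2}$ and
\[
\sum_na_nb_ne^{int}=\sum_{k\ge0}\frac{(-it)^k}{k!}\int e^{itP}P\wh\phi_k\overline{\wh\omega}\,d\xi ,
\]
so boundedness implies \eqref{mult}.

For the first bound in \eqref{knapp}, take $b_n=a_n$ on the block and $b_n=0$ elsewhere, and restrict \eqref{mult} to $0<t<1/M$. It follows that $\|\wh\omega\|_{L^2(R\le|\xi|\le2R)}\le CR^{-s}$ for $R\ge1$, where $s=5-5/p\in[5/2,5)$. Hence $\xi\wh\omega\in L^1$ and $\|(1-e^{-ih\xi})^5\wh\omega\|_{L^2}\le Ch^s$. On $(0,h)$ the fifth backward difference of $\omega$ with step $h$ equals $\omega$, which gives the second bound.
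\end{proof}

The last lemma provides the waves used in Theorem \ref{main2}.

\begin{lemma}\label{modes}
Suppose that $N_{2,1}(\omega)=\infty$. For every $\eta>0$ there are $\tau>0$ and a complex-valued $\phi\in D(A)$ with
\[
\tau\,(\phi,\omega)=1,\qquad\|\phi\|+\|\phi'\|_\infty+\|(i\tau-A)\phi\|+\tau^{-1}\le\eta .
\]
\end{lemma}

\begin{proof}
Assume that, for some $C$,
\begin{equation}\label{hautus}
|\tau(\phi,\omega)|\le C\big(\|\phi\|+\|(i\tau-A)\phi\|\big),\qquad\tau\in\R,\ \phi\in D(A).
\end{equation}
Take $\phi_0\in D(A)$ and $\chi\in C_c^\infty(0,3)$ equal to $1$ on $[1,2]$. The function $y=\chi W(t)\phi_0$ satisfies $y_t-Ay=\chi'W(t)\phi_0$. Applying \eqref{hautus} to its Fourier transform in time and using Plancherel's theorem, we get $\|QW(\cdot)\phi_0\|_{H^1(1,2)}\le C\|\phi_0\|$. This extends to all $\phi_0\in L^2$. Taking $\phi_0=W(1)^*\phi$ and using \eqref{coiso} yields $N_{2,1}(\omega)<\infty$, a contradiction.

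So \eqref{hautus} fails. After conjugating and normalizing, we find $\tau>0$ and $\phi$ with $\tau(\phi,\omega)=1$ and with $\|\phi\|+\|(i\tau-A)\phi\|$ arbitrarily small. This quantity controls $\tau^{-1}=(\phi,\omega)$. It also controls $\|\phi'\|_\infty$, by \eqref{emb} and \eqref{lin} applied to $e^{i\tau t}\phi$ on $[0,1]$.
\end{proof}

\section{Control results}\label{s4}

\subsection{Linear case}

\begin{theorem}\label{linear}
Let $0<\delta\le T$. The map $d\mapsto QS(d,0)$ is bounded from $\D_p$ to $W^{1,p}(0,\delta)$ if and only if $\omega\in\J_p$. Moreover, $\J_\infty=\J$, $\J_p=\W_p$ for $p\le10/3$, and $\omega\in\J_2$ if and only if $N_{2,1}(\omega)<\infty$.
\end{theorem}

\begin{proof}
For $\omega\in\J$, boundedness follows from \eqref{weak} and \eqref{lin}. If $p=\infty$, then \eqref{mult} means $(a_n)\in\ell^2$, so $\W_\infty=H_0^5(\R^+)\subset\J$. Conversely, boundedness for $p=\infty$ gives $m(h)=O(h)$. Then $\omega_h$ is bounded in $H^5$ by \eqref{reg}, and $\omega\in\J$.

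Now let $p<\infty$. For $\phi\in L^2(\R)$ and $w=U(t)\phi$, uniqueness of weak solutions gives
\begin{equation}\label{split}
w|_{x>0}=W(t)(\phi|_{\R^+})+K_0w(\cdot,0)+K_1w_x(\cdot,0).
\end{equation}
By \eqref{Kj}, the Laplace transform of $(QK_j\mu_j)'$ is $M_j\mathcal L\mu_j$, where $M_j(\lambda)=\lambda(e_j(\lambda),\omega)$. Put $\kappa_j=\frac1p-\frac1{10}-\frac j5$. Since $\frac{2-j}5-\kappa_j=\frac12-\frac1p$ and $H^{1/2-1/p}\subset L^p$, the bound
\begin{equation}\label{Mj}
|M_j(\lambda)|\le C|\lambda|^{\kappa_j},\qquad\operatorname{Re}\lambda\ge\sigma,
\end{equation}
implies that
\begin{equation}\label{QK}
QK_j:H^{(2-j)/5}(0,T)\to W^{1,p}(0,\delta)\quad\text{is bounded}.
\end{equation}

\noindent\textbf{Sufficiency.} Let $\omega\in\W_p$ and $h=|\lambda|^{-1/5}$. By \eqref{ej} and \eqref{knapp},
\[
|M_j(\lambda)|\le Ch^{j-5}\sum_{k\ge1}e^{-ck}h^{1/2}(kh)^{5-5/p}\le C|\lambda|^{\kappa_j}.
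\]
So \eqref{QK} holds for $j=0,1$. The contribution of $u_0$ is then bounded by \eqref{split}, \eqref{trace} and Lemma \ref{line}.

\smallskip\noindent\textbf{Necessity.} Boundedness gives $N_{p,1}(\omega)<\infty$, so $m(h)\le Ch^{1-1/p}$. Let $\lambda,\lambda'$ lie in the half-plane $\operatorname{Re}\lambda\ge\sigma$, with $|\lambda|\le|\lambda'|\le2|\lambda|$. The boundary values cancel in $\phi=e_j(\lambda)-e_j(\lambda')$, so $\phi\in D(A)$. With $h=1/|\lambda|$, \eqref{ej} and \eqref{reg} give
\[
|M_j(\lambda)-M_j(\lambda')|=|(A\phi,\omega-\omega_h)+(\phi,L\omega_h)|\le C|\lambda|^{\kappa_j}.
\]
There are three cases.
\begin{itemize}
\item If $\kappa_j>0$, dyadic summation gives \eqref{Mj}.
\item If $\kappa_j=0$, then $H^{(2-j)/5}\subset L^p$, and \eqref{QK} is part of the hypothesis.
\item If $\kappa_j<0$, then $M_j$ equals a real constant plus $O(|\lambda|^{\kappa_j})$. For a weight $\psi\in\J$, integration by parts shows that $M_0\to-\psi''''(0)$ and $M_1\to\psi'''(0)$. So we can remove these constants by subtracting a suitable $\psi\in\J$ from $\omega$.
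\end{itemize}
The weight $\omega-\psi$ still satisfies the hypothesis, and it satisfies \eqref{QK} for $j=0,1$. By \eqref{split} and Lemma \ref{line}, $\omega-\psi\in\W_p$.

For $p\le10/3$ we have $\kappa_0,\kappa_1\ge0$, so we may take $\psi=0$. For $p=2$ both exponents are positive, and the argument used only $N_{2,1}(\omega)<\infty$.
\end{proof}

\subsection{Nonlinear case}

\begin{proof}[Proof of Theorem \ref{main1}(a)]
We use the fixed point scheme of \cite{Fa2,CSG}. Put $\Lambda f_0=(QS(0,f_0g))'$ and $g_1=(g,\omega)$. By Theorem \ref{linear} and \eqref{duh2}, $\Lambda$ is a bounded causal operator on $L^p(0,\delta)$. If $f_0$ is supported in an interval $J$, then
\[
\|\Lambda f_0-g_1f_0\|_{L^p(J)}\le C|J|^{1-1/p}\|f_0\|_{L^p(J)} .
\]
For a fine partition of $(0,\delta)$, the operator $\Lambda$ is thus block triangular, and its diagonal blocks are invertible by \eqref{nondeg}. So $\Lambda$ has an inverse $\Gamma$, bounded uniformly in $\delta\le T$. The same holds on $L^2$, since $\J_p\subset\J_2$.

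For $v\in Z=Z([0,\delta])$ define
\[
F(v)=\Gamma\big(\varphi-QS(d,0)-QB(v,v)\big)'\in L^p(0,\delta),\qquad\Theta v=S(d,F(v)g)+B(v,v).
\]
A pair $(f_0,u)\in L^2\times Z$ solves the control problem if and only if $u=\Theta u$ and $f_0=F(u)$. Proposition \ref{wp}, together with Theorem \ref{linear} and \eqref{duh2} for the exponent $2$, gives
\[
\|\Theta0\|_Z\le Cc_1,\qquad\|\Theta v_1-\Theta v_2\|_Z\le C\delta^{7/10}(\|v_1\|_Z+\|v_2\|_Z)\|v_1-v_2\|_Z .
\]
If $\delta^{7/10}c_1$ is small, $\Theta$ is a contraction on the ball of radius $2Cc_1$. By the second inequality and \eqref{emb}, any two solutions of the control problem agree on an initial interval whose length depends only on their norms. Repeating this argument proves uniqueness.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}(b)]
For a solution $u$ write $u=S(d,0)+y$, where $y=S(0,f)+B(u,u)$, and put $q_d=QS(d,0)$.

\smallskip\noindent\textbf{Case one:} $N_{p,T}(\omega)<\infty$. By \eqref{duh2}, $Qy\in W^{1,p}(0,\delta)$. So if $Qu\in W^{1,p}(0,\delta)$, then $d$ lies in one of the closed sets $\{d:\|q_d'\|_{L^p(0,T/n)}\le n\}$. If one of them had an interior point, linearity and Theorem \ref{linear} would give $\omega\in\J_p$. Their union is therefore meager.

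\smallskip\noindent\textbf{Case two:} $N_{p,T}(\omega)=\infty$. Let $\mathcal K_n$ be the set of $d\in\D_p$ for which there are a source $f$ and a solution $u$ on $[0,T/n]$ with
\[
\|u\|_Z+\|f\|_{L^p_tL^2_x}+\|(Qu)'\|_{L^p}\le n .
\]
By \eqref{emb}, it suffices to show that each $\mathcal K_n$ is nowhere dense. Suppose that the closure of $\mathcal K_n$ contains a ball. Then a continuous seminorm on $\D_p$ which is at most $R$ on $\mathcal K_n$ is at most $CR$ on the unit ball. We use this twice. Constants below may depend on $n$ and on the ball, but not on $d$, $h$ or $\delta$.

For $d\in\mathcal K_n$ and small $h$, we have $\|y(h)\|\le Ch^{1/2}$ by Proposition \ref{wp}, and $|Qu(h)-Qu(0)|\le Ch^{1/2}$. Hence $|q_d(h)-q_d(0)|\le Ch^{1/2}$. Passing to $d=(\phi,0,0)$ with $\|\phi\|\le1$, we obtain $m(h)\le Ch^{1/2}$. By Lemma \ref{regl}, $\|\omega_h'\|_\infty\le C$.

Next let $d\in\mathcal K_n$ and $J=[t,t+h]\subset[0,T/n]$. Split $\omega=(\omega-\omega_h)+\omega_h$ and use \eqref{weak} for the second part. Then \eqref{bil} and \eqref{reg} give
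\[
|(B_J(u,u)(t+h),\omega)|\le Ch^{7/10}m(h)+Ch\|\omega_h'\|_\infty\le Ch .
\]
Write $\Delta_hq(t)=(q(t+h)-q(t))/h$. It follows that
\[
|\Delta_hQy(t)-(y(t),L\omega_h)|=\frac1h\big|\big(y(t+h)-W(h)y(t),\omega\big)\big|\le C+\frac Ch\int_t^{t+h}\|f\|\,ds .
\]
For $\delta\le T/(2n)$ and small $h$, \eqref{duh1} and the bound on $(Qu)'$ now yield
\[
\|\Delta_hq_d\|_{L^p(0,\delta)}\le C+C\delta^{1/2}N_{p,\delta}(\omega_h).
\]
Again this passes to $d=(\phi,0,0)$ with $\|\phi\|\le1$. For such $d$ we have $\Delta_hq_d=(W(t)\phi,L\omega_h)$, so
\[
N_{p,\delta}(\omega_h)\le C+C\delta^{1/2}N_{p,\delta}(\omega_h).
\]
The left side is finite because $\omega_h\in\J$. For a small fixed $\delta$ it is therefore bounded as $h\to0$. Lemma \ref{regl} gives $N_{p,\delta}(\omega)<\infty$, a contradiction.
\end{proof}

\subsection{An invisible control}
In proving Theorem \ref{main2} we may assume, by density, that $G\in C_c^\infty(\R^+)$. Constants may now depend on $G$ and $\omega$. For $v\in C^1_tL^2_x\cap C_tD(A)$ put
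\[
\Pi v=v-(v,\omega)G,\qquad f_v=-(Qv)',\qquad\Res(v)=v_t+Lv-(v,\omega)LG+\Pi v\,\partial_x\Pi v .
\]
Then $u=\Pi v$ has zero boundary data and satisfies
\begin{equation}\label{closed}
Qu=0,\qquad u_t+Lu+uu_x=f_vG+\Res(v).
\end{equation}
Our aim is to make $\|\Res(v)\|$ much smaller than $|f_v|$ at every time. We will use the elementary bound
\begin{equation}\label{tensor}
\|a(t)\phi(x)\|_{Y(J)}\le\|a\|_{C(J)}\big(\|\phi\|+|J|^{3/10}\|\phi'\|_\infty\big).
\end{equation}
In particular, $\Pi$ is bounded on $Z(J)$, uniformly for $|J|\le1$. The next lemma removes the residual on a short interval.

\begin{lemma}\label{glue}
There are $\ell_0,C>0$ with the following property. Let $J=[t_*,t_*+\ell]$ with $\ell\le\ell_0$, let $V\in C^\infty(J;D(A))$, and put $E=\Res(V)$. Suppose that
\[
\|V\|_{Z(J)}+\ell\|V_t\|_{Z(J)}\le1,\qquad\sup_J\,(\|E\|+\ell\|E_t\|)\le\eta\le1 .
\]
Then there is $r\in C^1(J;L^2)\cap C(J;D(A))$ with $\Res(V+r)=0$ and
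\[
\sup_J\big(\ell^{-1}\|r\|+\|r_t\|+\|r\|_{H^2}\big)\le C\eta .
\]
\end{lemma}

\begin{proof}
Consider functions with $r,r_t\in Z(J)$ and $r(t_*)=0$, normed by $\|r\|_*=\|r\|_Z+\ell\|r_t\|_Z$. We look for a fixed point of
\[
\Phi r=S\big(0,(r,\omega)LG-E\big)+B(2\Pi V+\Pi r,\Pi r).
\]
Its time derivative is
\[
-W(t-t_*)E(t_*)+S\big(0,(r_t,\omega)LG-E_t\big)+B(2\Pi V_t+\Pi r_t,\Pi r)+B(2\Pi V+\Pi r,\Pi r_t).
\]
Indeed, integrating \eqref{weak} in time and using $r(t_*)=0$ shows that the primitive of this expression is a weak solution of the same problem as $\Phi r$. Proposition \ref{wp} now gives
\[
\|\Phi0\|_*\le C\ell\eta,\qquad\|\Phi r_1-\Phi r_2\|_*\le C\ell^{7/10}(1+\|r_1\|_*+\|r_2\|_*)\|r_1-r_2\|_* .
\]
For small $\ell_0$ there is a fixed point with $\|r\|_*\le C\ell\eta$.

At each time, $Lr=h_1+\partial_xh_2$, where
\[
h_1=(r,\omega)LG-E-r_t\in C(J;L^2),\qquad h_2=-\tfrac12(2\Pi V+\Pi r)\Pi r\in C(J;L^1).
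\]
Both are $O(\eta)$. On a unit interval in $x$, integrate this ordinary differential equation once. Variation of constants gives a particular solution in $W^{4,1}$, which differs from $r$ by an element of the finite-dimensional kernel of $L$. Hence $\|r\|_{H^2}\le C(\|r\|_{L^2}+\|h_1\|_{L^2}+\|h_2\|_{L^1})$ on that interval. Summing squares gives the same inequality on $\R^+$. Thus $r\in C(J;H^2)$ with the stated bound. It follows that $\partial_xh_2\in C(J;L^2)$, and \eqref{weak} then gives $r\in C(J;D(A))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
Let $\epsilon>0$ be small, and put $\epsilon_k=2^{-k}\epsilon$ and $T_k=2^{-k}T$. Constants below are independent of $\epsilon$ and $k$. By Theorem \ref{linear}, Lemma \ref{modes} applies.

\smallskip\noindent\textbf{Step 1.} \emph{A relay of waves.} Set $\tau_0=1$. For $k=1,2,\dots$ we choose $\chi_k$, then $(\tau_k,\phi_k)$, then $t_k$.

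The smooth function $\chi_k:\R\to[0,1]$ vanishes for $t\le\frac34T_k$. If $k=1$, it equals $1$ for $t\ge\frac78T_1$. If $k\ge2$, it equals $1$ on $[\frac78T_k,\,t_{k-1}-\tau_{k-1}^{-1}]$ and vanishes for $t\ge t_{k-1}$. By Lemma \ref{modes}, choose $\tau_k$ and $\phi_k$ with $\tau_k(\phi_k,\omega)=1$ and
\begin{equation}\label{choice}
\|\phi_k\|+\|\phi_k'\|_\infty+\|(i\tau_k-A)\phi_k\|+\tau_k^{-1}\le\frac{\epsilon_k}{\|\chi_k\|_{C^2}+\tau_{k-1}+T_k^{-1}} .
\end{equation}
Since $\tau_k^{-1}\le\epsilon T_k$, there is $t_k\in[T_k,\frac54T_k]$ with $\sin\tau_kt_k=1$. Also fix $t_0\in[T,\frac54T]$ with $\sin\tau_1t_0=1$. Define
\[
V=\sum_{k\ge1}\epsilon_k\chi_k(t)\operatorname{Re}\big(e^{i\tau_kt}\phi_k\big),\qquad E=\Res(V),\qquad I_k=[t_k,t_{k-1}].
\]
On $I_k$ only the terms with indices $k$ and $k-1$ can be nonzero. We have
\[
V_t+LV=\sum_j\epsilon_j\operatorname{Re}\Big(e^{i\tau_jt}\big(\chi_j'\phi_j+\chi_j(i\tau_j-A)\phi_j\big)\Big).
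\]
So \eqref{choice} and \eqref{tensor} give
\begin{equation}\label{small}
\|V\|_{Y(I_k)}+\tau_k^{-1}\|V_t\|_{Y(I_k)}+\sup_{I_k}\big(\|E\|+\tau_k^{-1}\|E_t\|\big)\le C\epsilon_k^2 .
\end{equation}

\noindent\textbf{Step 2.} \emph{The control is large in every period.} Since $QV=\sum_j\epsilon_j\chi_j\tau_j^{-1}\cos\tau_jt$, on $I_k$ we have
\[
f_V=y_k+\epsilon_k\chi_k\sin\tau_kt+O(\epsilon_k^2),\qquad|f_V'|\le2\epsilon_k\tau_k,
\]
where $y_1=0$ and $y_k=2\epsilon_k\chi_{k-1}\sin\tau_{k-1}t$ for $k\ge2$. At points of $I_k$ where $\chi_k<1$ we have $|t-t_{k-1}|\le\tau_{k-1}^{-1}$. There $\chi_{k-1}=1$ and $\sin\tau_{k-1}t\ge\cos1>\frac12$. Hence
\[
|y_k|+\epsilon_k\chi_k\ge\epsilon_k\quad\text{on }I_k .
\]

Call $t\in I_k$ \emph{good} if $|f_V(t)|\ge\frac34\epsilon_k$. Both endpoints of $I_k$ are good. On a subinterval of length $2\pi/\tau_k$, the functions $y_k$ and $\epsilon_k\chi_k$ vary by $O(\epsilon_k^2)$, while $\sin\tau_kt$ takes both values $\pm1$. So every such subinterval contains a good point.

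Take a maximal $\tau_k^{-1}$-separated set of good points containing both endpoints. It divides $I_k$ into intervals $J$ with $\tau_k^{-1}\le|J|\le9\tau_k^{-1}$. Let $\Sigma_J$ be the set of points of $J$ within distance $(8\tau_k)^{-1}$ of its endpoints. Then
\begin{equation}\label{large}
|f_V|\ge\tfrac12\epsilon_k\quad\text{on }\Sigma_J .
\end{equation}

\noindent\textbf{Step 3.} \emph{Gluing.} By \eqref{small}, Lemma \ref{glue} applies on each $J\subset I_k$ with $\eta=C\epsilon_k^2$. Let $r_J$ be the resulting correction. Choose $\theta_J\in C_c^\infty(\operatorname{int}J;[0,1])$ equal to $1$ on $J\setminus\Sigma_J$, with $|\theta_J'|\le C\tau_k$. Set
\[
R_k=\sum_{J\subset I_k}\theta_Jr_J,\qquad v=V+\sum_{k\ge1}R_k .
\]
Then $\|\partial_tR_k\|+\|R_k\|_{H^2}\le C\epsilon_k^2$ at all times. In particular, $f_v=f_V+O(\epsilon_k^2)$ on $I_k$, and $\|R_k\|_{Y([0,t_0])}\le C\epsilon_k^2$. Together with \eqref{tensor}, this shows that the series defining $v$ converge in $Y([0,t_0])$, and $v(0)=0$. For $t>0$ we have $v\in C^1_tL^2_x\cap C_tD(A)$.

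Since $\Res(V+r_J)=0$, on $J$ we have
\[
\Res(v)=(1-\theta_J)E+\theta_J'r_J-\theta_J(1-\theta_J)\,\Pi r_J\,\partial_x\Pi r_J .
\]
Thus $\Res(v)$ vanishes on $J\setminus\Sigma_J$. On $\Sigma_J$ it is $O(\epsilon_k^2)$ in $L^2$, while $|f_v|\ge\frac14\epsilon_k$ by \eqref{large}.

\smallskip\noindent\textbf{Step 4.} \emph{The profile.} Let $\widetilde g=G+\Res(v)/f_v$ on the sets $\Sigma_J$, and $\widetilde g=G$ elsewhere, including at $t=0$. Put $f_v(0)=0$. Both $\widetilde g$ and $f_v$ are continuous for $t>0$, and $\|\widetilde g-G\|+|f_v|\le C\epsilon_k$ on $I_k$. They are therefore continuous on $[0,t_0]$.

By \eqref{closed}, the function $u=\Pi v\in Y([0,t_0])$ solves \eqref{ibvp} with $d=0$ and $f=f_v\widetilde g$, and $Qu\equiv0$. Finally, put
\[
g=\widetilde g/(\widetilde g,\omega),\qquad f_0=(\widetilde g,\omega)f_v .
\]
Then $f_0g=f_v\widetilde g$, $(g,\omega)=1$ and $\|g-G\|+|f_0|\le C\epsilon$. Also $f_0(t_k)\ne0$ for all $k$. We take $\epsilon$ small and restrict to $[0,T]$.
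\end{proof}

\subsection{Explicit thresholds}

\begin{proof}[Proof of Corollary \ref{cor}]
By Theorem \ref{linear}, $\J_\infty=\J$ and $\J_2=\W_2$. The latter space is defined by $(a_n)\in\ell^\infty$. For large $|n|$, the set $\Omega_n$ is an interval of length comparable to $\xi^{-4}$, $\xi\in\Omega_n$. Since $|\wh\omega|$ is even, this gives \eqref{J2}. In particular, $\wh\omega=O(|\xi|^{-3})$ implies $\omega\in\J_2$.

(i) Necessity follows from the second bound in \eqref{knapp}, since elements of $\J$ are $O(x^3)$ at the origin. Conversely, if $\omega(0)=\omega'(0)=0$, then $\omega$ differs from an element of $\J$ by a multiple of $x^2e^{-x}$, whose transform is $O(|\xi|^{-3})$.

(ii) Necessity is part of Lemma \ref{line}. Conversely, if the extension is $C^1$, its third derivative is a finite measure, so $\wh\omega=O(|\xi|^{-3})$.

(iii) Fix a nonzero $\zeta\in C_c^\infty(1,2)$ with $\zeta\ge0$. Let $\xi_k=2^k$ and
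\[
\omega(x)=\sum_{k\ge1}k\,\xi_k^{-7}\zeta(x/\xi_k^4)\cos\xi_kx .
\]
The sum is locally finite, and its $k$th term is $O(k\xi_k^{s-5})$ in $H^s$ for $s\ge0$. For large $k$, the transform of this term has modulus at least $ck\xi_k^{-3}$ on $[\xi_k,\xi_k+c\xi_k^{-4}]$. The other terms contribute $O(\xi_k^{-10})$ there, by the rapid decay of $\wh\zeta$. So the expression in \eqref{J2} is at least $ck^2$ at $\xi=\xi_k$.

(iv) Let $s=5-4/p$ and $1/r=1/2-1/p$. If $\omega\in H^s(\R)$ has compact support, then also $x\omega\in H^s$. By Sobolev's inequality in $\xi$, the numbers $\rho_k=k^s\sup_{k\le|\xi|\le k+2}|\wh\omega|$ are square summable. For large $|n|$, each $\Omega_n$ lies in some set $\{k\le|\xi|\le k+2\}$. Such a set contains $O(k^4)$ of them, each with $a_n\le Ck^{3-s}\rho_k$. Since $4/r+3-s=0$, we get $(a_n)\in\ell^r$. The H\"older and Hausdorff--Young inequalities then give \eqref{mult}.

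For the second assertion take $\omega=\zeta(x)\sum_kk\xi_k^{-s}\cos\xi_kx$, which lies in $H^{s'}$ for all $s'<s$. As in (iii), $\|P\wh\omega\|_{L^2(\xi_k,\xi_k+1)}\ge ck\xi_k^{4/p}$ for large $k$. Suppose that $\omega-\psi\in\W_p$ with $\psi\in\J$. If $p\le10/3$ we may take $\psi=0$. If $p>10/3$, the second bound in \eqref{knapp} forces $\psi'''(0)=0$. In both cases $P\wh\psi\in L^2+L^\infty$. The first bound in \eqref{knapp}, with $M$ comparable to $\xi_k^4$, then gives $\|P\wh\omega\|_{L^2(\xi_k,\xi_k+1)}\le C\xi_k^{4/p}$, a contradiction.
\end{proof}

\section{Further comments}\label{s5}

\subsection{Comments about the main results}
\begin{itemize}
\item The class $\J$ of \cite{CSG} is exactly right for bounded controls. By Corollary \ref{cor}(iv), the classes $\J_p$ grow strictly as $p$ decreases.
\item Parts (iii) and (iv) of Corollary \ref{cor} show an effect of the unbounded domain. For $p=2$, three derivatives in $L^2$ suffice for a compactly supported weight. Without a decay assumption, no Sobolev index below five suffices.
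\item For $2<p<\infty$ our criterion is the multiplier inequality \eqref{mult}, which is less explicit than \eqref{J2}. The bounds \eqref{knapp} are necessary for it, and $(a_n)\in\ell^{2p/(p-2)}$ is sufficient.
\item We have treated only the right half-line. Lemma \ref{modes} uses \eqref{coiso}, which fails on the left half-line.
\end{itemize}

\subsection{Time-independent profiles}
The profile in Theorem \ref{main2} is uniformly close to a fixed one, but it depends on time. For the linear equation this cannot be avoided. Indeed, $QS(0,f_0G)$ is the convolution of $f_0$ with $(W(t)G,\omega)$, a continuous kernel equal to $1$ at $t=0$. Titchmarsh's convolution theorem then gives uniqueness for every $\omega\in L^2$. This argument does not apply to \eqref{ibvp}.

\medskip
\noindent\textbf{Question:} \emph{Can two different controls give the same output for \eqref{ibvp}, with the same data and a nondegenerate profile independent of time?}

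\begin{thebibliography}{99}
\bibitem{BF1} O. S. Balashov and A. V. Faminskii, \emph{On direct and inverse problems for odd-order systems of quasilinear evolution equations}, arXiv:2411.15810.
\bibitem{BF2} O. S. Balashov and A. V. Faminskii, \emph{Inverse problems with integral conditions for the generalized Korteweg--de Vries equation}, arXiv:2512.18649.
\bibitem{Ba} J. M. Ball, \emph{Strongly continuous semigroups, weak solutions, and the variation of constants formula}, Proc. Amer. Math. Soc. 63 (1977).
\bibitem{BSZ} J. L. Bona, S. M. Sun and B.-Y. Zhang, \emph{A non-homogeneous boundary-value problem for the Korteweg--de Vries equation in a quarter plane}, Trans. Amer. Math. Soc. 354 (2002).
\bibitem{BZ} N. Burq and M. Zworski, \emph{Geometric control in the presence of a black box}, J. Amer. Math. Soc. 17 (2004).
\bibitem{CS} R. de A. Capistrano-Filho and L. S. de Sousa, \emph{Control results with overdetermination condition for higher order dispersive system}, arXiv:2103.08495.
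\bibitem{CSG} R. de A. Capistrano-Filho, L. S. de Sousa and F. A. Gallego, \emph{Control of Kawahara equation with overdetermination condition: The unbounded cases}, arXiv:2110.08803.
\bibitem{CK} M. Cavalcante and C. Kwak, \emph{The initial-boundary value problem for the Kawahara equation on the half-line}, arXiv:1805.05229.
\bibitem{Fa1} A. V. Faminskii, \emph{Controllability problems for the Korteweg--de Vries equation with integral overdetermination}, Differ. Equ. 55 (2019).
\bibitem{Fa2} A. V. Faminskii, \emph{Control problems with an integral condition for Korteweg--de Vries equation on unbounded domains}, J. Optim. Theory Appl. 180 (2019).
\bibitem{Is} P. Isett, \emph{A proof of Onsager's conjecture}, Ann. of Math. 188 (2018).
\bibitem{KPV} C. E. Kenig, G. Ponce and L. Vega, \emph{A bilinear estimate with applications to the KdV equation}, J. Amer. Math. Soc. 9 (1996).
\bibitem{Pl} A. Pli\'s, \emph{On non-uniqueness in Cauchy problem for an elliptic second order differential equation}, Bull. Acad. Polon. Sci. 11 (1963).
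\bibitem{POV} A. I. Prilepko, D. G. Orlovsky and I. A. Vasin, \emph{Methods for Solving Inverse Problems in Mathematical Physics}, Marcel Dekker, 1999.
\bibitem{Tao} T. Tao, \emph{Nonlinear Dispersive Equations: Local and Global Analysis}, CBMS 106, Amer. Math. Soc., 2006.
\bibitem{We} G. Weiss, \emph{Admissible observation operators for linear semigroups}, Israel J. Math. 65 (1989).
\bibitem{Yo} L. C. Young, \emph{An inequality of the H\"older type, connected with Stieltjes integration}, Acta Math. 67 (1936).
\end{thebibliography}
\end{document}
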